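# Detached Policy Gradient: worst-case stalling of exact deterministic policy gradients, and a convergent way to combine data and model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that mix data-driven and model-driven policy gradients (PG) are designed to approximate the exact deterministic PG. This paper shows that, for an expressive actor, the exact PG can itself fail on linear-quadratic tasks of dimension one or two. For a stationary piecewise-linear actor trained by small moves at its nodes, one smooth initial policy stays suboptimal forever on every sufficiently fine grid. For an unrestricted actor and horizon $H$, the natural PG flow converges, but its worst-case time is a tower of exponentials of height $\Theta(H)$, even from uniformly smooth, contracting initial policies. Preassigned finite steps in the stable range admit no convergence bound in terms of finitely many derivatives of the initial policy. We then replace the actor's state derivative in the chain rule by a feedback gain from the prior model. Suppose that the optimal Q-function is smooth and strongly convex in the action, and that the system Jacobians, the gain mismatch and the initial policy error are bounded. The resulting update then converges linearly to the true optimal policy at every finite horizon, and the mismatch only adds a burn-in linear in $H$.

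## I. Introduction

Deterministic policy gradient (PG) methods improve a controller by moving each action along the derivative of its Q-value. Data-driven methods obtain this derivative from a learned critic [2], [3]. Model-driven methods obtain it by backpropagation through time (BPTT) [4]. Guan *et al.* (2021) placed both in one family of $n$-step gradients, bounded their biases, and averaged them into the mixed policy gradient (MPG) [1]. Their aim was to obtain the speed of a model together with the final performance of data. Their analysis rests on two premises: that the exact PG is the right direction to approximate, and that policies and values remain regular during training. This paper examines both.

Existing convergence theory makes the first premise plausible. Agarwal *et al.* (2021) proved that the natural PG for tabular stochastic policies converges at a rate independent of the number of states [5]. Fazel *et al.* (2018) proved global convergence for linear policies on linear-quadratic (LQ) tasks [6]. Bhandari and Russo (2024) gave conditions on a policy class that exclude suboptimal stationary points [7]. Xiong *et al.* (2022) obtained stationarity rates for parametric deterministic policies under smoothness assumptions [8]. These results do not cover the deterministic counterpart of the tabular setting, in which the action at each continuous state can be changed freely.

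Several obstructions are known. Li *et al.* (2023) constructed finite decision processes on which the ordinary softmax PG takes time doubly exponential in the effective horizon [9], although the natural PG remains fast there. Chen and Agazzi (2022) found local minima for a class of piecewise-linear policies on an LQ task [10]. Parmas *et al.* (2018) and Wang *et al.* (2023) traced irregular gradients to chaotic closed loops [11], [12]. Tang *et al.* (2025) added viscosity to counter the loss of regularity in deterministic policy iteration [13], and Na and Lee (2026) used Gaussian smoothing against irregular critic gradients [14]. To our knowledge, it has remained open how long the exact PG can take when the actor is unrestricted and the initial closed loop is stable.

The ingredients of our remedy have precedents. Stopping the gradient at the policy input is used in differentiable simulation [15], [16], and adjoint recursions with a feedback gain come from differential dynamic programming [17]. The closest theory is that of Reisinger *et al.* (2023), who updated feedback policies with an adjoint that omits the policy's derivative [18]. They proved linear convergence to a stationary point under conditions such as a short horizon or a large discount. Abbeel *et al.* (2006) combined real trajectories with model derivatives and reached approximate stationarity [19]. Rakhsha *et al.* (2022) used a sufficiently accurate model to accelerate value iteration without changing its limit [20].

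This paper makes three contributions.

1) We prove that the exact natural PG flow on a planar LQ task can need a tower of $H-6$ exponentials in time, starting from a contracting policy. We also prove a tower upper bound. The lower bound applies to every rollout length and every weighted average in MPG, with a perfect model and critic.

2) We prove two companion lower bounds. A finite grid actor trained by small moves can be trapped forever, however fine the grid. An unrestricted actor trained with preassigned finite steps can be thrown arbitrarily far from an almost optimal start.

3) We analyze a detached PG, in which data supply the derivatives of the return and the model supplies only a feedback gain. Under the conditions stated in the abstract, it reaches the true optimum in $O(H+\log(1/\varepsilon))$ updates for fixed problem constants. Convexity is required only of the *optimal* Q-function, the iterates may be discontinuous, and the gain mismatch need not be small.

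## II. Notations and Preliminaries

### A. Notations

1. $s\in\mathcal S$, $a\in\mathcal A$: state and action, of dimensions $d_s$ and $d_a$
2. $p(s,a)$, $f(s,a)$: deterministic dynamics, prior model
3. $c(s,a)$, $\gamma$: cost (negative reward), discount factor
4. $H$, $k$: horizon, number of remaining steps
5. $\pi_k,v_k,q_k$: policy, value and Q-value with $k$ steps remaining
6. $\pi_k^*,v_k^*,q_k^*$: their optimal counterparts
7. $i$, $\tau$: update number, continuous training time
8. $\|\cdot\|$: Euclidean or operator norm
9. $\|u\|_{C^m}$: the largest supremum norm of $u,Du,\dots,D^mu$
10. $\exp^{(j)}$: the $j$-fold exponential, with $\operatorname{tow}(j)=\exp^{(j)}(1)$

### B. Preliminaries

In an episodic task, $\gamma\in(0,1]$ and $\pi=(\pi_1,\dots,\pi_H)$, with $\pi_H$ acting first. The values satisfy $v_0=0$ and

$$q_k(s,a)=c(s,a)+\gamma v_{k-1}(p(s,a)),\qquad v_k(s)=q_k(s,\pi_k(s)).$$

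In a continuing task, $\gamma<1$, the policy is stationary, and the index $k$ is dropped. The exact action gradient is

$$g_k^\pi(s)=\nabla_aq_k(s,a)\big|_{a=\pi_k(s)}.$$

For an actor $\pi_\theta$ and a replay distribution $\rho$, the off-policy deterministic PG is [2]

$$\mathbb E_{s\sim\rho}\{\nabla_\theta\pi_\theta(s)^{\top}g^\pi(s)\}.\tag{1}$$

Its natural version measures steps by the change of actions in $L^2(\rho)$. For an unrestricted actor and a fully supported $\rho$, this is the statewise update

$$\pi_k^{i+1}(s)=\pi_k^i(s)-\eta_i\,g_k^{\pi^i}(s).\tag{2}$$

The small-step limit of (2) is the flow

$$\partial_\tau\pi_k(s,\tau)=-g_k^{\pi(\tau)}(s).\tag{3}$$

## III. Detached Policy Gradient

We first remove all bias from the mixed PG and study the method that remains. We then modify the term responsible for its failure.

### A. Data/model policy gradients without bias

The unified PG of [1] replaces $g^\pi$ in (1) by the derivative, with respect to the first action, of

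$$\sum_{l=0}^{n-1}\gamma^lc(\hat s_l,\hat a_l)+\gamma^nQ_\omega(\hat s_n,\hat a_n).$$

Here the trajectory follows $f$ and $\pi$, and $Q_\omega$ is a critic. If $f=p$ and the critic is exact, Bellman's equation shows that this expression equals $q(s,a)$ for every $n$. The data-driven PG, the model-driven PG and all their weighted averages then coincide with (1). A lower bound for the exact PG therefore applies to all of them.

We use LQ tasks of the form

$$p(s,a)=a,\qquad c(s,a)=\tfrac12a^\top Ra,\qquad R\succ0.\tag{4}$$

The optimal policy and value are zero. The Q-value does not depend on $s$, and we write it as

$$W_k(a)=\tfrac12a^\top Ra+\gamma v_{k-1}(a).$$

If a policy and its value are differentiable and $g^\pi\equiv0$, then $\nabla v_k=(\nabla\pi_k)^\top g_k^\pi=0$. Hence $R\pi_k=0$, so the policy is optimal.

### B. Convergence analysis of the exact PG

We begin with a finite actor. Consider the continuing task (4) with $\mathcal S=\mathcal A=[0,1]$ and $R=1$. Let $\pi_\theta$ interpolate the values $\theta_j\in[0,1]$ linearly between the nodes $x_j=jh$, where $1/h$ is an integer. Derivatives at the endpoints are one-sided.

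Call an update a *small gradient move* if it satisfies two requirements:

- Every $\theta_j$ changes by at most $h/10$.
- Whenever $g^\pi(x_j)$ exists, the change of $\theta_j$ is a nonnegative multiple of $-g^\pi(x_j)$.

This covers clipped and projected steps along (1) when the replay states are nodes. Minibatches and coordinatewise learning rates may be chosen adaptively.

**Theorem 1.** *Fix $\gamma\in(0,1)$. Let $\varphi:[0,1]\to[0,1]$ be a smooth function equal to $1$ on $[0.6,0.7]$ and to $0$ on $[0,0.5]\cup[0.7+\gamma/500,1]$. Let $h\le\gamma/1000$ and $\theta_j^0=\varphi(x_j)$. Under every sequence of small gradient moves,*

$$\pi^i(s)\ge0.69\quad\text{and}\quad v^{\pi^i}(s)\ge0.23$$

*for all $i\ge0$ and all $s\in[0.61,0.69]$.*

*Proof.* See Appendix A. ∎

The large actions on $[0.6,0.7]$ make these states expensive, which creates a barrier in $W$. The same actions would have to cross that barrier to become small. The barrier thus sustains itself, although all parameters are trainable and the actor can represent the optimum.

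An episodic task has no such cycle, since each stage depends only on later stages. One might also hope to avoid barriers by starting from a policy with a small Lipschitz constant. The next theorem shows that training can create them.

From now on, the *planar task* is the episodic task (4) with $\mathcal S=\mathcal A=\mathbb R^2$ and $R=\operatorname{diag}(1,2)$. A map is *regular* if it is smooth and it and each of its derivatives are bounded.

**Theorem 2.** *On the planar task, the flow (3) has a unique global smooth solution from every regular initial policy.*

*(a) For every $\gamma\in(0,1]$ and $\varepsilon>0$, there are four regular $\varepsilon$-Lipschitz maps and a number $H_0$ with the following property. For every $H\ge H_0$, an initial policy that uses only these four maps gives*

$$v_H(s,\tau)\ge1\qquad\text{for all }s\in\mathbb R^2\text{ and all }\tau\le\operatorname{tow}(H-6).$$

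*(b) If $H\ge6$ and a regular initial policy satisfies $\|\pi_k^0\|_{C^H}\le M$ for all $k$, then*

$$\sup_sv_H(s,\tau)\le\exp^{(2H)}\!\big(\max\{M,H!\}\big)\,e^{-\tau/2}.$$

*Proof.* See Appendix B. ∎

The four maps do not depend on $H$. With the usual cutoff functions built from $e^{-1/t}$, they satisfy $M\le H^{O(H)}$. Their convergence time is therefore a tower of height $\Theta(H)$. Replacing $\pi(s)$ by $t\pi(s/t)$ preserves the flow and the Lipschitz constants and multiplies values by $t^2$. The same delay, at cost level $t^2$, thus occurs arbitrarily close to the optimum in $C^1$.

The mechanism is as follows. Negative curvature of $W_k$ separates neighboring actions exponentially, which steepens $\pi_k$. The squared slope of $\pi_k$ then multiplies the curvature passed to $W_{k+1}$. Each stage adds one exponential, all within one unit of training time. The resulting cliff subsequently flattens only at a constant exponential rate. In particular, regularity constants of the kind assumed in [1] can grow from constant size to tower size during training.

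A finite step can jump over a thin barrier, but it can also land on it.

**Theorem 3.** *Consider the planar task with $\gamma\in(0,1]$ and $H=m+2$, where $m\ge1$. Fix any step sizes $\eta_i\in(0,1)$. For all $\varepsilon,C>0$ and $N\ge m+1$, there is a regular initial policy with $\|\pi_k^0\|_{C^m}\le\varepsilon$ for every $k$ such that (2) gives*

$$v_H^{\pi^i}(s)\ge C\qquad\text{for all }s\text{ and all }m+1\le i\le N.$$

*Proof.* See Appendix C. ∎

The interval $(0,1)$ contains every constant step size for which the one-step task is asymptotically stable. No schedule in this range, however cautious, has a convergence bound that depends on finitely many derivatives of the initial policy and holds at all horizons. Each update can use up one derivative, and the horizon determines how often this can happen.

### C. Detached policy gradient

All three failures involve the state derivative of the actor. To isolate it, follow $\pi$ in the true system, so that $a_k=\pi_k(s_k)$ and $s_{k-1}=p(s_k,a_k)$. Given matrices $K_k(s,a)\in\mathbb R^{d_a\times d_s}$, set $\lambda_0=0$ and

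$$\begin{aligned}
\tilde g_k&=\nabla_ac+\gamma(\nabla_ap)^\top\lambda_{k-1},\\
\lambda_k&=\nabla_sc+\gamma(\nabla_sp)^\top\lambda_{k-1}+K_k^\top\tilde g_k,
\end{aligned}\tag{5}$$

where the right sides are evaluated at $(s_k,a_k)$.

The choice $K_k=\nabla\pi_k$ is ordinary BPTT and gives $\tilde g_k=g_k^\pi$. We instead take $K_k$ from the prior model and keep it fixed during training. We call the resulting $\tilde g_k^\pi(s_k)$ the *detached PG*. It is defined even for discontinuous policies.

Let $\mathcal S=\mathbb R^{d_s}$, and let $\mathcal A\subseteq\mathbb R^{d_a}$ be nonempty, closed and convex. We use two conditions, neither of which involves the iterates.

**Condition 1.** The functions $p$ and $c$ are continuously differentiable on $\mathbb R^{d_s}\times\mathbb R^{d_a}$, and each $v_k^*$ is continuously differentiable. For all $k$ and $s$, the function $q_k^*(s,\cdot)$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

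**Condition 2.** There are finite constants $b,\ell,\delta$ such that, for all $k$, $s$ and $a\in\mathcal A$,

$$\gamma\|\nabla_ap\|\le b,\qquad\gamma\|\nabla_sp+\nabla_ap\,K_k\|\le\ell,\qquad\|\Gamma_k(s,a)\|\le\delta\|a-\pi_k^*(s)\|,$$

where

$$\Gamma_k(s,a)=\nabla_sq_k^*(s,a)+K_k^\top\nabla_aq_k^*(s,a)-\nabla v_k^*(s).$$

The constant $\delta$ measures the mismatch of the gain, as Section IV-A explains.

For example, suppose that the dynamics are linear and that the cost is jointly convex, has a Lipschitz gradient, and is strongly convex in $a$. Minimizing over $a$ preserves convexity and smoothness, so Condition 1 holds, with $L$ possibly depending on $H$. The envelope identity $\nabla v_k^*(s)=\nabla_sq_k^*(s,\pi_k^*(s))$ then gives Condition 2 for $K_k=0$. When $\mathcal A=\mathbb R^{d_a}$, it gives Condition 2 for every bounded gain.

Write $E_k=\sup_s\|\pi_k(s)-\pi_k^*(s)\|$.

**Lemma 1.** *Under Conditions 1 and 2, every policy with finite errors $E_j$ satisfies*

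$$\big\|\tilde g_k^\pi(s)-\nabla_aq_k^*(s,\pi_k(s))\big\|\le b\delta\sum_{j=1}^{k-1}\ell^{\,k-1-j}E_j.$$

*Proof.* See Appendix D. ∎

Although it is computed along the current policy, the detached PG approximates the gradient of the optimal Q-function. Its error is a product of gain mismatch and policy error, and no derivative of the policy appears.

Now suppose that each new policy takes values in $\mathcal A$ and fits the projected update with error at most $\xi$:

$$\sup_s\Big\|\pi_k^{i+1}(s)-\Pi_{\mathcal A}\big(\pi_k^i(s)-\eta\,\tilde g_k^{\pi^i}(s)\big)\Big\|\le\xi.\tag{6}$$

Let $E^i=\max_kE_k$ at update $i$.

**Theorem 4.** *Assume Conditions 1 and 2, $E^0<\infty$ and $0<\eta\le1/L$. Put $\Lambda=\max\{1,\ell+2b\delta/\mu\}$. Then (6) gives*

$$E^i\le\Lambda^{H-1}\Big[\Big(1-\frac{\eta\mu}{2}\Big)^iE^0+\frac{2\xi}{\eta\mu}\Big].\tag{7}$$

*For a continuing task, assume in addition that $\ell+2b\delta/\mu<1$ and that $\nabla v^*$ is bounded along each trajectory of each iterate. Then the detached PG has a limit as the rollout length grows, and (7) holds for this limit with $\Lambda=1$.*

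*Proof.* See Appendix E. ∎

With exact fitting and $\eta=1/L$, the policy error is at most $\varepsilon$ once

$$i\ge\frac{2L}{\mu}\Big[(H-1)\log\Lambda+\log\frac{E^0}{\varepsilon}\Big].\tag{8}$$

If the gain makes the system contract ($\ell<1$) and the mismatch is small enough, then $\Lambda=1$ and the horizon term disappears. If only $\ell\le1$, that term is at most $2b\delta H/\mu$. For an arbitrary finite mismatch, it is still linear in $H$. In every case the limit is the optimal policy of the true system.

## IV. Practical algorithm

### A. Gain from the model

Take $\mathcal A=\mathbb R^{d_a}$. For an LQ task with optimal gain $K_k^*$,

$$\Gamma_k(s,a)=(K_k-K_k^*)^\top\nabla_{aa}^2q_k^*\,\big(a-\pi_k^*(s)\big).$$

Using the Riccati gain of the prior model therefore gives $\delta\le L\max_k\|K_k-K_k^*\|$.

For a nonlinear model, let $\hat q_k$ be its optimal Q-function, assumed $C^2$ and strongly convex in $a$. Let $\bar Q_{aa}$ and $\bar Q_{as}$ be the averages of its Hessian blocks over the segment from the model's optimal action to $a$. Set

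$$K_k(s,a)=-\bar Q_{aa}^{-1}\bar Q_{as}.$$

If $f=p$, the fundamental theorem of calculus gives $\Gamma_k=(\bar Q_{as}+\bar Q_{aa}K_k)^\top(a-\pi_k^*)=0$, so $\delta=0$. Cheaper gains may be used whenever they satisfy Condition 2.

### B. Gradient from the data

The true Jacobians in (5) need not be known. Record a real trajectory $(s_j,a_j)_{j\le k}$. Restart at $s_k$, play $a_k+u$, and afterwards use the tracking controller

$$a_j'=a_j+K_j(s_j,a_j)(s_j'-s_j).\tag{9}$$

The chain rule for this affine controller is exactly (5). The derivative of its real cost at $u=0$ is therefore $\tilde g_k^\pi(s_k)$. With a resettable simulator that accepts the perturbed actions, $d_a+1$ rollouts give a finite-difference estimate, whose error can be included in $\xi$.

**Algorithm 1: Detached Policy Gradient**

> **Initialize:** a policy $\pi^0$, a step size $\eta$, and gains $K_k$ from the prior model.
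>
> **For** each update $i$:
> 1. Sample stages and states from the buffer.
> 2. Record the trajectory of $\pi^i$ from each sampled state.
> 3. Obtain $\tilde g_k$ from (5), or from perturbed rollouts under (9).
> 4. Fit $\pi_k^{i+1}$ to the targets $\Pi_{\mathcal A}(\pi_k^i-\eta\tilde g_k)$.

Theorem 4 applies when this fit achieves the uniform accuracy (6). It counts updates and does not bound the number of samples needed for a fit.

## V. Comparison

The following comparison is analytical. No simulations are reported.

On the planar task, $\mu=1$ and $L=2$. Any gain with $\|K_k\|\le\kappa$ has $b\le1$, $\ell\le\kappa$ and $\delta\le2\kappa$, so $\Lambda\le\max\{1,5\kappa\}$.

On the scalar task, a gain with $\kappa<1/3$ satisfies the continuing part of Theorem 4. Interpolation does not increase the distance to the zero policy, so the same contraction holds for the grid actor. Moreover, $|\tilde g|\le3/2$. A step size $\eta\le h/15$ therefore respects the limit of $h/10$ per move.

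| Setting | Exact PG | Detached PG |
|---|---|---|
| Grid actor, moves at most $h/10$ | Can stay suboptimal forever | Error at most $(1-\eta/2)^i$ if $\kappa<1/3$ |
| Planar task, small-step limit | Time can exceed $\operatorname{tow}(H-6)$ | Training time $\eta i=O(H\log\Lambda+\log(E^0/\varepsilon))$ |
| Planar task, constant $\eta\le1/2$, $H=m+2$ | No bound in terms of $\Vert\pi^0\Vert_{C^m}$ | Bound (7), using only $\sup\Vert\pi^0\Vert$ |

The lower bounds are worst-case statements about constructed initial policies. They do not cover neural networks of fixed size, action noise, or line searches that permit large moves. The upper bound needs strong convexity of $q^*$, and it allows fitting errors to be amplified by $\Lambda^{H-1}$ when the gain is poor.

## VI. Conclusion

Removing the bias of a mixed deterministic PG does not guarantee efficient learning. With an expressive actor, the exact PG can be trapped permanently or need tower time on elementary LQ tasks, because the chain rule feeds the actor's slope back into its own update. Replacing that slope by a gain from the prior model gives a direction that tracks the gradient of the optimal Q-function. Under Conditions 1 and 2, with bounded initial error and exact fitting, the data determine the limit and the model affects only the number of updates needed to approach it.

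## Appendix: Proofs

### A. Proof of Theorem 1

Here $W(a)=a^2/2+\gamma v(a)$, $v=W\circ\pi$ and $g^\pi(x_j)=W'(\theta_j)$.

Suppose that all nodes in $[0,0.5]$ carry the value zero. Then $\pi=v=0$ and $W(a)=a^2/2$ on $[0,0.49]$. A parameter equal to zero does not move, so this property persists by induction. Two facts follow at every update.

(i) A parameter in $[0,0.4]$ never increases.

(ii) If $x_j<a<x_{j+1}$ and $\pi(a)\le0.4$, then $v=\pi^2/2$ near $a$, and

$$W'(a)=a-\gamma\,\pi(a)\,\frac{\theta_j-\theta_{j+1}}{h}.\tag{10}$$

Let $J$ be the largest index with $x_J\le0.7$, and let $J'$ be the smallest with $x_{J'}\ge0.7+\gamma/500$. Then $(J'-J)h\le\gamma/250$. Put $y_j=x_{j+1}-h/5$, and note that $y_J>0.69$.

Call a parameter *high* if its node lies in $[0.6,0.7]$. High parameters start at $1$, and $\theta_J$ is one of them. It suffices to show that no high parameter ever falls below $y_J$.

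Suppose otherwise. For $J\le j<J'$, let $i_j$ be the first index such that some high parameter of $\theta^{i_j+1}$ lies below $y_j$. Set $i_{J'}=0$, so that $i_{J'}\le i_{J'-1}\le\dots\le i_J$. We show by downward induction on $j$ that

$$(\theta_j^i)^2\le\frac{10(J'-j)h}{\gamma}\le\frac1{25}\qquad\text{for all }i\ge i_j.\tag{11}$$

For $j=J'$, the parameter is always zero. Assume (11) for $j+1$, and consider update $i_j$. A high parameter moves from some $a\ge y_j$ to a value below $y_j$. Its move is at most $h/10$, so $a=x_{j+1}-th$ with $1/10<t\le1/5$. Consequently,

$$\frac{\theta_j+\theta_{j+1}}{10}\le\pi(a)=t\theta_j+(1-t)\theta_{j+1}\le0.4.$$

By (ii), $W'(a)$ exists. It is positive because the parameter decreases. If $\theta_j>\theta_{j+1}$, then (10) and $a\le1$ give

$$\theta_j^2-\theta_{j+1}^2\le10h/\gamma.$$

This inequality is trivial otherwise. Thus (11) holds at $i=i_j$, and (i) extends it to later updates.

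For $j=J$ we obtain $\theta_J^{i_J}\le0.2$. But $\theta_J$ is high, so the definition of $i_J$ gives $\theta_J^{i_J}\ge y_J>0.69$, a contradiction.

Every $s\in[0.61,0.69]$ lies between two nodes with high parameters. Hence $\pi^i(s)\ge0.69$ and $v^{\pi^i}(s)\ge0.69^2/2>0.23$. ∎

### B. Proof of Theorem 2

Dots denote derivatives in $\tau$. For each state, the action $\pi_k(s,\tau)$ solves

$$\dot a=-Ra-\gamma\nabla v_{k-1}(a,\tau).\tag{12}$$

Suppose that $v_{k-1}$ is smooth and regular, uniformly on bounded time intervals. Then (12) has a unique global smooth flow. Gronwall's inequality shows that $\pi_k$ and $v_k=W_k\circ\pi_k$ have the same property. Induction from $v_0=0$ gives existence and uniqueness.

**Part (a).** Write points of $\mathbb R^2$ as $(x,y)$. Assume $\varepsilon\le1$, and put

$$n=H-2,\qquad\alpha=\gamma\varepsilon^2,\qquad\Omega=\log(1/\alpha),\qquad\omega=\frac{e^2(\Omega+4)}{\gamma\varepsilon}.$$

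Let $a(\tau)=(e^{-\tau},e^{-2\tau})$. Fix a smooth compactly supported $\chi:\mathbb R^2\to\mathbb R$ with $\chi(a(\tau))=1$ for $0\le\tau\le1/2$ and $\chi(a(\tau))=0$ for $\tau\ge1$. Fix a smooth $\psi$ supported in $[0,2]$ with $\psi(1)=0$ and $\psi'(1)=1$.

With $X(y)=1-\frac{\varepsilon}{\omega}(1-\cos\omega y)$, define

$$\begin{aligned}
\pi_k^0(x,y)&=\big(X(y),\ \varepsilon\sin y\big),\qquad1\le k<n,\\
\pi_n^0(x,y)&=\big(1,\ \varepsilon\chi(x,y)(y-x^2)\big),\\
\pi_{n+1}^0(x,y)&=\big(1,\ 1+\varepsilon\psi(y)\big),\\
\pi_H^0(x,y)&=(0,\ 2e^4).
\end{aligned}$$

These four maps are regular and independent of $H$. Their Lipschitz constants are at most an absolute constant times $\varepsilon$, so decreasing $\varepsilon$ gives the bound in the statement.

*Step 1: the slopes form a tower.* We claim that, for $k\le n$, the function $v_{k-1}$ depends only on $y$ and is even. Given this for $k$, write $W_k=x^2/2+G_k(y)$, where $G_k=y^2+\gamma v_{k-1}$ is even. The flow of (12) is then

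$$(x,y)\mapsto\big(e^{-\tau}x,\ Y_k(y,\tau)\big),$$

with $Y_k$ odd in $y$. For $k<n$ it follows that

$$v_k(y)=\tfrac12e^{-2\tau}X(y)^2+G_k\big(Y_k(\varepsilon\sin y)\big).\tag{13}$$

This function is even, which proves the claim by induction.

Let $u_k=G_k''(0)$ and $d_k=Y_k'(0)$. Then $\dot d_k=-u_kd_k$ and $d_k(0)=1$. In particular, $u_1=2$ and $d_1=e^{-2\tau}$. Differentiating (13) twice at zero gives

$$u_{k+1}=2-\gamma\varepsilon\omega e^{-2\tau}+\alpha u_kd_k^2.$$

For $0\le\tau\le1$, the first two terms sum to at most $-(\Omega+2)$. Hence $u_2\le0$, and inductively $u_k\le0$ for $2\le k\le n$ on this interval.

Put $z_k=\alpha d_k^2$, so that $\dot z_k=-2\alpha u_kd_k^2$. On $[0,1]$,

$$\frac{d}{d\tau}\log z_{k+1}=-2u_{k+1}\ge2(\Omega+2)+\dot z_k.$$

Integrating to $1/2$ and using $z_k(0)=\alpha$ yields

$$\log z_{k+1}(\tfrac12)\ge\log\alpha+\Omega+2+z_k(\tfrac12)-\alpha\ge z_k(\tfrac12).$$

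Since $z_1\ge0$, we obtain for $n\ge2$

$$z_n(\tfrac12)\ge\operatorname{tow}(H-4),\qquad\dot z_n\ge0\ \text{ on }[0,1].\tag{14}$$

*Step 2: the next stage retains a large derivative.* We have

$$v_n(x,y)=\tfrac12e^{-2\tau}+(G_n\circ Y_n)\big(\varepsilon\chi(x,y)(y-x^2)\big).$$

At zero, $G_n\circ Y_n$ has first derivative $0$ and second derivative $u_nd_n^2$. Therefore $\nabla v_n=0$ on the parabola $y=x^2$ at all times. It follows that $a(\tau)$ solves (12) for $k=n+1$. Along this solution,

$$\gamma\nabla^2v_n=-\zeta\,\nu\nu^\top,\qquad\nu=(-2e^{-\tau},1)^\top,\qquad\zeta=\tfrac12\chi(a(\tau))^2\dot z_n.$$

By (14), $\zeta\ge0$. Also $\zeta=0$ for $\tau\ge1$.

Let $w=(w_1,w_2)$ be the derivative of this solution with respect to its initial $y$-coordinate, and put $\sigma=\nu^\top w$. Then $w(0)=(0,1)$, and

$$\dot w=-Rw+\zeta\sigma\nu,\qquad\dot\sigma=\big(-2+\zeta\|\nu\|^2\big)\sigma,\qquad\sigma(0)=1.$$

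Thus $\sigma\ge e^{-2\tau}$, and (14) gives

$$I:=\int_0^1\zeta\sigma\,d\tau\ge\frac{\operatorname{tow}(H-4)-1}{2e^2}.\tag{15}$$

Take $H$ large enough that $I\ge1$. For $\tau\ge1$, variation of constants gives

$$w_1=-2Ie^{-\tau},\qquad w_2\le e^{-2\tau}(1+e^2I).$$

Since $\nabla W_{n+1}(a(\tau))=(e^{-\tau},2e^{-2\tau})$, for $\tau\ge2$ we get

$$\nabla W_{n+1}(a(\tau))^\top w\le-2Ie^{-2\tau}+2e^{-4\tau}(1+e^2I)\le-Ie^{-2\tau}.$$

By the form of $\pi_{n+1}^0$, the value $v_{n+1}$ depends only on $y$, is constant for $y\ge2$, and satisfies

$$\partial_yv_{n+1}(1,\tau)\le-\varepsilon Ie^{-2\tau},\qquad\tau\ge2.\tag{16}$$

*Step 3: this derivative blocks the first action.* The action $\pi_H(s,\tau)$ is independent of $s$. Its second coordinate solves

$$\dot y=-2y-\gamma\,\partial_yv_{n+1}(y,\tau),\qquad y(0)=2e^4.$$

Hence $y=2e^{4-2\tau}\ge2$ for $\tau\le2$. Put $T=\frac12\log(\gamma\varepsilon I/2)$. By (16), the velocity at $y=1$ is strictly positive for $2\le\tau<T$. At a first hitting time of $1$ from above, the velocity would be nonpositive. Therefore $y>1$ for all $\tau<T$, and $v_H(s,\tau)\ge y^2\ge1$.

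By (15), $T\ge\frac12\operatorname{tow}(H-5)-O_{\gamma,\varepsilon}(1)$. This exceeds $\operatorname{tow}(H-6)$ for all large $H$.

**Part (b).** Set $A_0=\max\{M,H!\}$ and $A_k=\exp(A_{k-1}^2)$. We prove by induction that

$$\|v_k(\cdot,\tau)\|_{C^{H-k}}\le A_ke^{-\tau/2}.\tag{17}$$

This is trivial for $k=0$. Assume it for $k-1$, and write $A=A_{k-1}$ and $m=H-k$.

Since $R\succeq I$, equation (12) gives $\|\pi_k\|\le3Ae^{-\tau/2}$. If $m\ge1$, the propagator of its variational equation from time $t$ to time $\tau$ has norm at most $e^{2A}e^{-(\tau-t)}$. We claim that

$$\|D^j\pi_k\|\le e^{4A(2j-1)}e^{-\tau/2},\qquad1\le j\le m.$$

Differentiate (12) $j$ times in $s$. By Faà di Bruno's formula, $D^j\pi_k$ solves the variational equation with a forcing term that sums over partitions of $j$ elements into at least two blocks. There are at most $H!\le A$ such partitions. By induction on $j$, the forcing has norm at most $A^2e^{4A(2j-2)}e^{-\tau/2}$. Therefore

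$$e^{\tau/2}\|D^j\pi_k\|\le e^{2A}\big(A+2A^2e^{4A(2j-2)}\big)\le e^{4A(2j-1)},$$

which proves the claim.

Thus $\|\pi_k\|_{C^m}\le Be^{-\tau/2}$ with $B=e^{8AH}$. Applying the product and chain rules to $v_k=\frac12\pi_k^\top R\pi_k+\gamma v_{k-1}\circ\pi_k$ gives

$$e^{\tau/2}\|v_k\|_{C^m}\le2^HB^2+A^2B^H\le2A^2e^{8AH^2}\le e^{A^2}.$$

The last step uses $A\ge H!\ge8H^2+1$. This proves (17). Finally, $A_k\le\exp^{(2)}(A_{k-1})$, which gives the stated bound. ∎

### C. Proof of Theorem 3

Use policies whose first component depends only on $x$ and whose second component is zero. Update (2) preserves this form, so the task reduces to the scalar case with $R=1$.

Put $n=m+1$, $P_i=\prod_{j<i}(1-\eta_j)$ and $x_i=P_i\varepsilon/2$. The points $x_0>\dots>x_n$ are positive. Choose disjoint bounded open intervals $I_i\ni x_i$ in $(0,\infty)$ for $0\le i\le n$.

Set $\pi_k^0=x_0+b_k$, with $b_{n+1}=0$. For $k\le n$, let $b_k$ be smooth and compactly supported in $I_{k-1}$, and require for small $t$ that

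$$b_1(x_0+t)=Mt^n,\qquad b_k(x_{k-1}+t)=\beta t\quad(2\le k\le n).$$

We choose $\beta>0$ first and $M\in\mathbb R$ afterwards. For small $\beta$, we can have $\|b_k\|_{C^m}\le\varepsilon/2$ for $k\ge2$. For any $M$, cutting off $Mt^n$ at a scale $\varrho$ gives $C^m$ norm $O(|M|\varrho)$. Hence $\|b_1\|_{C^m}\le\varepsilon/2$ is also achievable.

In task (4), the update of $\pi_k(s)$ depends on $s$ only through its current action. Hence $v_k^{\pi^i}$ is constant outside the support of $b_k$. An action of stage $k+1$ outside $I_{k-1}$ is thus simply multiplied by $1-\eta_i$.

Define $u_k(t)=v_k^{\pi^{k-1}}(x_{k-1}+t)$. An action of stage $k+1$ that starts at $z$ near $x_0$ equals $P_iz\in I_i$ for $i\le k-1$. At iterate $k$ it equals

$$F_k(z)=P_kz-\gamma\eta_{k-1}\,u_k'\big(P_{k-1}(z-x_0)\big).\tag{18}$$

Near zero, $u_1(t)=\frac12(x_0+Mt^n)^2$. If $k<n$ and $F_k(x_0)\in I_k$, then near zero

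$$u_{k+1}(t)=\tfrac12F_k(x_0+\beta t)^2+\text{constant}.\tag{19}$$

Equations (18) and (19) define polynomials up to additive constants. Use bars for these polynomials when $M=0$. Then $\bar u_1'=0$ and $\bar u_k'(0)=O(\beta)$. Fix $\beta$ so small that $\bar F_k(x_0)\in I_k$ for all $k\le n$.

We claim that

$$u_k'(t)-\bar u_k'(t)=Mc_kt^{n-k}+O(t^{n-k+1}),\tag{20}$$

where $c_k\ne0$ does not depend on $M$. For $k=1$, this holds with $c_1=nx_0$.

Assume (20) for some $k<n$. By (18),

$$F_k(x_0+\beta t)-\bar F_k(x_0+\beta t)=-\gamma\eta_{k-1}Mc_k(P_{k-1}\beta t)^{n-k}+O(t^{n-k+1}).$$

This difference vanishes at $t=0$. Hence $F_k(x_0)\in I_k$, and (19) applies. Expanding the square and differentiating proves (20) for $k+1$, with

$$c_{k+1}=-(n-k)\,\gamma\eta_{k-1}\,\bar F_k(x_0)\,(P_{k-1}\beta)^{n-k}c_k\ne0.$$

Since $H=n+1$, the first action at iterate $n$ is, at every state,

$$\pi_H^n=F_n(x_0)=\bar F_n(x_0)-\gamma\eta_{n-1}c_nM.$$

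Choose $M$ so that $(P_N/P_n)\pi_H^n$ exceeds both $\sup I_{n-1}$ and $\sqrt{2C}$. This action then stays outside $I_{n-1}$ and equals $(P_i/P_n)\pi_H^n$ for $n\le i\le N$. Its immediate cost is at least $C$. ∎

### D. Proof of Lemma 1

Let $e_k=\lambda_k-\nabla v_k^*(s_k)$, so that $e_0=0$. Differentiate $q_k^*=c+\gamma v_{k-1}^*\circ p$ and subtract the result from (5). This gives

$$\begin{aligned}
\tilde g_k&=\nabla_aq_k^*(s_k,a_k)+\gamma(\nabla_ap)^\top e_{k-1},\\
e_k&=\Gamma_k(s_k,a_k)+\gamma(\nabla_sp+\nabla_ap\,K_k)^\top e_{k-1}.
\end{aligned}\tag{21}$$

Condition 2 gives $\|e_k\|\le\delta E_k+\ell\|e_{k-1}\|$. Iterating this inequality and substituting into the first line of (21) proves the lemma. ∎

### E. Proof of Theorem 4

By Condition 1 and $\eta\le1/L$, the map

$$a\mapsto\Pi_{\mathcal A}\big(a-\eta\nabla_aq_k^*(s,a)\big)$$

is a $(1-\eta\mu)$-contraction with fixed point $\pi_k^*(s)$. Lemma 1 and (6) therefore give

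$$E_k^{i+1}\le(1-\eta\mu)E_k^i+\eta b\delta\sum_{j<k}\ell^{\,k-1-j}E_j^i+\xi.$$

Put $D^i=\max_k\Lambda^{1-k}E_k^i$. If $b\delta>0$, then $\Lambda>\ell$ and

$$b\delta\sum_{j<k}\ell^{\,k-1-j}\Lambda^{j-1}\le\frac{b\delta}{\Lambda-\ell}\Lambda^{k-1}\le\frac\mu2\Lambda^{k-1}.$$

The final bound is trivial if $b\delta=0$. Hence

$$D^{i+1}\le(1-\eta\mu/2)D^i+\xi.$$

Since $D^0\le E^0$ and $E^i\le\Lambda^{H-1}D^i$, this proves (7).

For a continuing task, start (5) with $\lambda=0$ at the state $s^{(n)}$ reached after $n$ steps. Identity (21) still holds, with terminal error $-\nabla v^*(s^{(n)})$. This error contributes at most $b\ell^{\,n-1}\|\nabla v^*(s^{(n)})\|$ to $\tilde g$, which tends to zero. The remaining terms form an absolutely convergent series of norm at most

$$\frac{b\delta}{1-\ell}E^i\le\frac\mu2E^i.$$

Thus the limit exists, and $E^{i+1}\le(1-\eta\mu/2)E^i+\xi$. This gives (7) with $\Lambda=1$. ∎
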